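# THE EXACT THRESHOLD OF THE 2-MEANS BIMODALITY TEST IN HIGH DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the globally optimal split of $n$ points in $d$ dimensions into two clusters when $d/n\to\alpha\in(0,\infty)$. Each point is standard normal noise plus an independent signal with a fixed finite-dimensional distribution and finite variance. Let $\kappa$ be the largest variance of the signal in any direction. Starting from the recent Parisi formula for the spherical perceptron, we prove that the split has a sharp transition at $\kappa=\sqrt\alpha$, for every signal distribution. At or below this value, the between cluster sum of squares has the same first-order limit as under the null hypothesis, and the split is asymptotically balanced and unrelated to the signal. Above it, the test has power tending to one and the split is correlated with the signal. For an equal mixture of two normals, 2-means therefore attains the information-theoretic detection threshold.

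*Key words:* Clustering, bimodality, k-means, phase transition, Parisi formula.

**1. Introduction and notations.** Hartigan [11] studies the largest between cluster sum of squares $B_{\max}$ as a test for two clusters on the line. In many dimensions the best split of pure noise already looks well separated, as observed by Day [9]. Palejev [18] gives a conservative cutoff for the spherical normal null hypothesis and fits a practical one by simulation. He also argues heuristically that two normal components at distance 2 are missed when $d>n/10$. The same statistic underlies the SigClust method of Liu et al. [14].

This leaves open how much separation the optimal split really needs. Chakravarti et al. [5] study the power of the test in fixed dimension. Even et al. [10] show that exact k-means clusters at the optimal separation up to a constant factor. For the largest sample eigenvalue the sharp answer is the transition of Baik, Ben Arous and Péché [3]. For two equal components no test improves on it (Banks et al. [4]).

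We show that, when $d/n\to\alpha\in(0,\infty)$ and the noise is spherical normal, the optimal split has exactly the transition of the largest eigenvalue. This holds for every fixed finite-dimensional signal distribution with finite variance (Theorem 4.4). For two equal components at distance $c$ the threshold is $c=2\alpha^{1/4}$. When $c=2$, detection and better-than-chance classification thus persist up to $d=n$.

First, we express maxima over splits through a Parisi functional, using a known formula. Then we prove two properties of this functional, which are the core of the article. One determines the curvature at the origin for a minimizer. The other compares all unbalanced splits with balanced ones. Together they give the threshold, although the minimizer is not explicit.

We consider a set $X=\{x_1,\dots,x_n\}$ with
$$x_i=Us_i+\varepsilon_i.\tag{1}$$
Here $U$ is a $d\times p$ matrix with orthonormal columns and $p$ is fixed. The $\varepsilon_i$ are independent $N(0,I_d)$. The signals $s_i\in\mathbb R^p$ are independent copies of a fixed vector $s$ with $E\|s\|^2<\infty$, and they are independent of the noise. Our statistics are translation invariant, so we take $Es=0$. Let $\kappa$ be the largest eigenvalue of the covariance of $s$. The null hypothesis is $s=0$.

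A split $S$ with cluster sizes $n_1,n_2$ and means $c_1,c_2$ has between cluster sum of squares $B(X,S)=n_1n_2\|c_1-c_2\|^2/n$. Its maximum over all splits is $B_{\max}$. Let $\sigma_i=1$ on the first cluster and $\sigma_i=-1$ on the second, and put
$$b=\frac{n_1-n_2}{2\sqrt{n_1n_2}},\qquad r=\sqrt{1+b^2},\qquad v_i=r\sigma_i-b.$$
Then $\sum v_i=0$, $\sum v_i^2=n$ and $\sqrt{B(X,S)/n}=n^{-1}\|\sum v_ix_i\|$.

Whenever $b$ and $r$ appear together, $r=\sqrt{1+b^2}$. All limits in $n$ are taken with $d/n\to\alpha\in(0,\infty)$.

**2. The maximum over many dependent splits.** Let $\mathcal N$ be the set of pairs $\nu=(\gamma,L)$, where $L\ge0$ and $\gamma:[0,1)\to[0,\infty)$ is nondecreasing, right-continuous and integrable. Put
$$\Lambda(t)=\int_t^1\gamma,\qquad D(t)=L+\Lambda(t),\qquad J_q(\nu)=\frac\alpha2\int_q^1\frac{dt}{D(t)}.$$
At negative times we set $\gamma=0$. For $r\ge1$, let $\Phi=\Phi^r_\gamma$ solve the Parisi equation
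$$\Phi_t+\tfrac12\left(\Phi_{xx}+\gamma\Phi_x^2\right)=0\tag{2}$$
with $\Phi(1,x)=r|x|$. Write $M=\Phi_x$ and $C=\Phi_{xx}$. Let $dY_t=\gamma(t)M(t,Y_t)\,dt+dW_t$, where $W$ is a Brownian motion. Since $\Phi^r_\gamma=r\Phi^1_{r\gamma}$, the following standard facts [2, 8] apply.

(P1) $\Phi$ is continuous, and it is even and convex in $x$ with $|M|\le r$. For $t_0<1$, its $x$-derivatives of positive order are bounded and continuous on $[0,t_0]\times\mathbb R$. The process $M(t,Y_t)$ is a martingale.

(P2) For $t<t'\le1$,
$$\Phi(t,x)=\max_\omega E\left[\Phi\Big(t',x+\int_t^{t'}\gamma\omega+W_{t'}-W_t\Big)-\frac12\int_t^{t'}\gamma\omega^2\right].$$
The maximum is over bounded progressively measurable controls. It is attained at $\omega=M(\cdot,Y)$, with $Y_t=x$.

(P3) Let $r=1$, $Y_0=0$ and $\Gamma(t)=EM(t,Y_t)^2$. The derivative of $\Phi^1_\gamma(0,0)$ along the segment from $\gamma$ to $\tilde\gamma$ is $\frac12\int_0^1(\tilde\gamma-\gamma)\Gamma$. Also $\Gamma'(t)=EC(t,Y_t)^2$.

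For real $b$, define
$$\Psi^b_\nu(t,x)=\Phi^r_\gamma(t,z)+\frac{r^2L}2-bz-\frac{b^2}2D(t),\qquad z=x-bD(t).\tag{3}$$
Substitution shows that $\Psi^b_\nu$ solves (2). Its terminal value is $\max_{v=\pm r-b}(vx+Lv^2/2)$, which for $L=0$ equals $h_b(x)=r|x|-bx$. For an integrable random variable $\xi$, let
$$G(\xi)=\inf_{\nu\in\mathcal N}\left\{E\Psi^0_\nu(0,\xi)+J_0(\nu)\right\}.$$
Finally, put
$$\mathcal P(\nu)=\Psi^0_\nu(0,0)+J_0(\nu),\qquad \mu=\mu(\alpha)=\inf_{\mathcal N}\mathcal P.$$
We say that $\nu_k\to\nu$ if $D_k(t)\to D(t)$ for every $t<1$.

**Lemma 2.1.** *(i) For $t<1$, the function $M(t,\cdot)$ is concave on $[0,\infty)$. Hence $0\le C\le M/x$ and $M/x>0$. Moreover $\{\Phi(t,x)-\Phi(t,0)\}/x^2$ is nonincreasing in $|x|$, with limit $C(t,0)/2>0$ at the origin.*

*(ii) Every sequence in $\mathcal N$ with $D_k(0)$ bounded has a convergent subsequence. If $\nu_k\to\nu$, then $\Psi^b_{\nu_k}(0,\cdot)\to\Psi^b_\nu(0,\cdot)$ uniformly and $\liminf J_0(\nu_k)\ge J_0(\nu)$.*

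*(iii) $\Psi^0_\nu(0,x)\ge|x|+D(0)/2$, and the infimum defining $G(\xi)$ is attained.*

Proof. Using the controls $\omega=\pm r$ for the lower bound, (P2) gives
$$0\le\Phi(t,x)-r|x|-\tfrac12r^2\Lambda(t)\le r\sqrt{1-t}.\tag{4}$$

(i) First take $\gamma$ bounded and replace $|x|$ by $\beta^{-1}\log\cosh\beta x$. Then $C_x$ is bounded, vanishes at $x=0$, and is nonpositive for $t=1$, $x\ge0$. It satisfies
$$(\partial_t+\tfrac12\partial_x^2+\gamma M\partial_x+3\gamma C)C_x=0.$$
The Feynman–Kac formula, stopped at $x=0$, gives $C_x\le0$ for $x\ge0$. Concavity survives the removal of both approximations. The other claims follow because $M(t,0)=0$ and, by (4), $M(t,\infty)=r$.

(ii) We have $\gamma_k(t)\le D_k(0)/(1-t)$. By Helly's theorem, $\gamma_k\to\gamma$ almost everywhere and $D_k(0)$ converges along a subsequence. Fatou's lemma gives $L:=\lim D_k(0)-\int\gamma\ge0$, and this subsequence converges to $(\gamma,L)$.

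If $\nu_k\to\nu$, the concavity of $D_k$ implies $\gamma_k\to\gamma$ in $L^1[0,t_0]$ for $t_0<1$. By (P2) and (4), the functions $\Phi^r_{\gamma_k}(0,\cdot)+r^2L_k/2$ and $\Phi^r_\gamma(0,\cdot)+r^2L/2$ differ by at most
$$r\sqrt{1-t_0}+\frac{r^2}2|D_k(t_0)-D(t_0)|+\frac{3r^2}2\int_0^{t_0}|\gamma_k-\gamma|.$$
Let $k\to\infty$ and then $t_0\to1$, and use (3). The claim about $J_0$ is Fatou's lemma.

(iii) This follows from (4) and (ii). □

Let $Z$ be the matrix with independent $N(0,I_d)$ rows $z_1,\dots,z_n$. Let $\xi_1,\dots,\xi_n$ be independent copies of $\xi$, independent of $Z$.

We quote without proof the Parisi formula for the spherical perceptron, whose zero-temperature form is Conjecture 2.1 of Montanari and Zhou [16]. Bounded deterministic activations are treated in [17]. We use the version for independent random activations with a common Lipschitz constant, due to [19]. We take its hypotheses from the account in [7, Section 1.2]. The entropy term is written as in [1], where the corresponding formula for the Hopfield model is proved.

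**Theorem 2.2** (quoted). *Let $h$ be Lipschitz, let $\xi$ be bounded, and let $du$ be the uniform probability measure on the unit sphere. Then*
$$\frac1nE\log\int e^{\sum_ih(\xi_i+\langle z_i,u\rangle)}du\to\inf_\zeta\left\{E\phi_\zeta(0,\xi)+\frac\alpha2\int_0^1\Big(\frac1{\int_t^1\zeta}-\frac1{1-t}\Big)dt\right\}.$$
*Here $\zeta$ ranges over the distribution functions on $[0,1]$ that equal 1 near 1, and $\phi_\zeta$ solves (2) with $\gamma=\zeta$ and terminal value $h$.*

**Lemma 2.3.** *Let $\xi$ be integrable. For fixed $b\in\mathbb R$, $q\le1$ and $\nu\in\mathcal N$, and with $v_i=r\sigma_i-b$,*
$$\max_{\sigma\in\{\pm1\}^n}\frac1n\Big\{\sum v_i\xi_i+\sqrt{1-q}\,\|Z^Tv\|\Big\}\le E\Psi^b_\nu(q,\xi)+J_q(\nu)+o_P(1).\tag{5}$$
*For $b=q=0$, the left-hand side converges in probability to $G(\xi)$.*

Proof. For $q=1$, use the law of large numbers. For $\ell=1-q>0$, apply the case $q=0$ to $\xi/\sqrt\ell$ with
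$$\tilde\gamma(t)=\sqrt\ell\,\gamma(q+\ell t),\qquad \tilde L=L/\sqrt\ell.$$
The corresponding solution is $\ell^{-1/2}\Psi^b_\nu(q+\ell t,\sqrt\ell\,x)$, and $\sqrt\ell J_0(\tilde\nu)=J_q(\nu)$. So we may assume $q=0$. Both sides are Lipschitz in the field for the $L^1$ norm, so we may also assume that $\xi$ is bounded.

The left-hand side equals $\max_{\|u\|=1}n^{-1}\sum h_b(\xi_i+\langle z_i,u\rangle)$. It concentrates around its mean, by Gaussian concentration in $Z$ and bounded differences in $\xi$. The function being maximized has Lipschitz constant at most $2r\|Z\|_{op}/\sqrt n$, and a cap of radius $\epsilon\le1$ has measure at least $(\epsilon/3)^d$. Its expected maximum is therefore within $O(\beta^{-1}\log\beta)$ of $1/\beta$ times the left-hand side of Theorem 2.2 for $h=\beta h_b$. By that theorem, the latter quantity tends to
$$\inf_\zeta\left\{E\Psi^b_{(\beta\zeta,0)}(0,\xi)+\frac\alpha2\int_0^1\Big(\frac1{\int_t^1\beta\zeta}-\frac1{\beta(1-t)}\Big)dt\right\}.\tag{6}$$

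Given $\nu$ with $L>0$, take $\beta\zeta=\min(\gamma,\beta)$ before time $1-L/\beta$ and $\zeta=1$ afterwards. Then $(\beta\zeta,0)\to\nu$ as $\beta\to\infty$. The integrand in (6) lies in $[0,1/L]$ and tends to $1/D$. Lemma 2.1 gives (5), and the case $L=0$ follows by letting $L\downarrow0$.

For the converse when $b=0$, take near-minimizers $\zeta_\beta$ in (6). The integrand is nonnegative, so by Lemma 2.1 a subsequence of $(\beta\zeta_\beta,0)$ converges. By Fatou's lemma, the lower limit of (6) is at least $G(\xi)$. □

Taking $\sigma$ to be the signs of the first column of $Z$ gives a lower bound on $\mu$, and taking $\nu=(0,\sqrt\alpha)$ gives an upper bound:
$$\sqrt{\alpha+2/\pi}\le\mu\le\sqrt\alpha+\sqrt{2/\pi}.\tag{7}$$

**3. Two properties of the Parisi functional.**

**3.1. Curvature at the origin.** In this subsection $r=1$ and $Y_0=0$. Pei [20] shows that $\Gamma(t)/t$ is convex on an initial interval where $\gamma$ is constant, using the concavity of $M$ and a computer-verified polynomial inequality. We follow his idea. We need a stronger inequality, because $\Gamma$ must be compared with a fractional linear function instead of a linear one.

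**Lemma 3.1.** *Let $\gamma=m$ on $[0,t_1)$ and let $F(t)=\Gamma(t)/t$. If $m=0$, then $\Gamma''>0$ on $(0,t_1)$. If $m>0$, then on $(0,t_1)$*
$$FF''>2\max(F',0)^2.$$

Proof. Functions inside expectations are evaluated at $(t,Y_t)$. By Girsanov's theorem, $Y_t$ has density proportional to $\exp\{m\Phi(t,x)-x^2/(2t)\}$. Itô's formula gives $dC=-mC^2dt+C_x\,dW$, so
$$\Gamma'=EC^2,\qquad\Gamma''=E(C_x^2-2mC^3).$$
This settles the case $m=0$, since $M$ is bounded and nonconstant.

Let $m>0$. Put
$$f=M/x,\qquad y=1-C/f,\qquad V=mxM,\qquad\eta=x^2f_{xx}/f.$$
By Lemma 2.1, $0\le y\le1$, and $V>0$ for $x\ne0$. Differentiation gives
$$xf_x=-yf,\quad xy_x=y+y^2-\eta,\quad xV_x=(2-y)V,\quad xC_x=(\eta-2y)f.$$

Let $\psi$ be smooth and even with $\psi(0)=0$, and let $\psi,\psi_x$ grow at most polynomially. Integration by parts gives
$$t^{-1}E\psi=E\left[(\psi/x)_x+mM\psi/x\right].\tag{8}$$
For $\psi=M^2$ this reads $F=E(2fC-f^2+Vf^2)$. Hence
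$$tF'=\Gamma'-F=E\left[f^2(y^2-V)\right].\tag{9}$$

Write $\langle P\rangle=E[f^2P/x^2]$. For $\psi=f^2P(y,V)$, identity (8) becomes $t^{-1}E[f^2P]=\langle\mathcal IP\rangle$, where
$$\mathcal IP=(y+y^2-\eta)P_y+(2-y)VP_V+(V-1-2y)P.$$
We use it for $P_1=y^2-V$ and $P_2=y(1-y)V$. The corresponding functions $\psi$ are $(f-C)^2-mM^2f$ and $mxM(f-C)C$, and both are admissible. We find
$$\mathcal IP_1=y^2-2y\eta+(y^2+3y-1)V-V^2,$$
$$\mathcal IP_2=-(1-2y)V\eta+(2-5y+y^2)yV+y(1-y)V^2.$$
Now $\Gamma''=\langle(\eta-2y)^2-2(1-y)^3V\rangle$, and $F'=\langle\mathcal IP_1\rangle$ by (9). Therefore
$$tF''=\Gamma''-2F'=\left\langle\eta^2+2y^2-(8-2y)y^2V+2V^2\right\rangle.$$

Since $P_2\ge0$, we have $\langle\mathcal IP_2\rangle\ge0$. Subtracting $\frac32\mathcal IP_2$ from the last integrand leaves
$$\Big(\eta+\tfrac34(1-2y)V\Big)^2+2y^2-\Big(3+\tfrac12y(1-y)\Big)yV+\Big(\tfrac{23}{16}+\tfrac34y(1-y)\Big)V^2.$$
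This is at least $2y^2-\frac{25}8yV+\frac{23}{16}V^2$, which is a positive definite form. For $0<V<y$, that form exceeds $2(y-V)^2$ by $\frac78yV-\frac9{16}V^2>0$. As $y\ge y^2$, it exceeds $2(y^2-V)_+^2$ whenever $V>0$. Thus
$$tF''>2\left\langle(y^2-V)_+^2\right\rangle.$$
Finally, (9) and the Cauchy–Schwarz inequality give
$$t^2\max(F',0)^2\le E[f^2x^2]\,\left\langle(y^2-V)_+^2\right\rangle<tF\cdot tF''/2.\qquad\square$$

**Theorem 3.2.** *Let $\nu$ minimize $\mathcal P$ and let $\chi=C(0,0)$. Then $D$ is strictly decreasing on $[0,1]$, and*
$$\chi D(0)=\sqrt\alpha,\qquad\mu=(1+\sqrt\alpha)\chi.$$

Proof. Put
$$Q(t)=\alpha\int_0^tD^{-2},\qquad A(t)=\int_t^1(\Gamma-Q).$$
Varying $L$ gives $Q(1)\le1$, with equality if $L>0$. Adding $\epsilon1_{[t,1)}$ to $\gamma$ and using (P3) gives $A(t)\ge0$. Replacing $\gamma$ by $(1-\epsilon)\gamma$ gives
$$\int A\,d\gamma=\int_0^1\gamma(\Gamma-Q)\le0,$$
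where the measure $d\gamma$ has an atom $\gamma(0)$ at 0. So $A=0$ on the support of $d\gamma$. At support points in $(0,1)$ we also have $A'=0$, that is, $\Gamma=Q$.

Suppose that $\gamma=m$ on a maximal interval $[0,t_1)$ with $t_1>0$. Then $A(t_1)=0$ and $\Gamma(t_1-)\le Q(t_1)$. For $t_1<1$, this holds because $t_1$ is a support point. For $t_1=1$, the finiteness of $J_0$ forces $L>0$, and so $Q(1)=1$. We show that $\Gamma<Q$ on $(0,t_1)$, which gives the contradiction $A(0)<0$.

If $m=0$, then $Q$ is linear and $\Gamma$ is strictly convex on this interval. Both vanish at 0, and the claim follows.

If $m>0$, then $A(0)=A'(0)=0$ and $A\ge0$, so $\Gamma'(0)\le Q'(0)$. On the interval, $D(t)=D(0)-mt$ and
$$Q(t)=\frac{\alpha t}{D(0)D(t)},\qquad\frac\Gamma Q=\frac{D(0)}\alpha DF.$$
The limits of $\Gamma/Q$ at both ends are at most 1. If the claim failed, $DF$ would have an interior maximum. At that point $DF'=mF>0$, so Lemma 3.1 gives
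$$(DF)''=D\left(F''-2F'^2/F\right)>0,$$
which is impossible.

Therefore positive support points accumulate at 0. It follows that $\gamma>0$ on $(0,1)$, so $D$ is strictly decreasing. It also follows that $\chi^2=\Gamma'(0)=Q'(0)=\alpha/D(0)^2$.

Lemma 2.3 with $\xi=0$ and $b=0$ gives
$$\sqrt{1-q}\,\mu\le\Psi^0_\nu(q,0)+J_q(\nu)$$
for $q$ of either sign, with equality at $q=0$. Since $M(t,0)=0$, we have $\partial_t\Psi^0_\nu(t,0)=-C(t,0)/2$. Equating derivatives at $q=0$ yields $\mu=\chi+\alpha/D(0)=(1+\sqrt\alpha)\chi$. □

**3.2. Unbalanced splits.** After a shift, a single parabola bounds the solutions for all cluster proportions.

**Theorem 3.3.** *Let $\nu\in\mathcal N$, $\chi=\partial_x^2\Phi^1_\gamma(0,0)$ and $\lambda_b=bD(0)+b/\chi$. There is a continuous function $\Delta$, with $\Delta(0)=0$ and $\Delta(b)>0$ for $b\ne0$, such that for all real $b$ and $x$*
$$\Psi^b_\nu(0,\lambda_b+x)\le\Psi^0_\nu(0,0)+\frac\chi2x^2-\Delta(b).$$

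Proof. Write $\Lambda=\Lambda(0)$. For $r\ge1$ define
$$\Theta(r)=\max_z\left\{\Phi^r_\gamma(0,z)-\frac\chi2z^2\right\}-\frac{r^2}2\Big(\Lambda+\frac1\chi\Big).$$
By Lemma 2.1, the maximum for $r=1$ is at $z=0$. Put $\Delta(b)=\Theta(1)-\Theta(r)$. Then
$$\Phi^r_\gamma(0,z)\le\Phi^1_\gamma(0,0)+\frac\chi2z^2+\frac{b^2}2\Big(\Lambda+\frac1\chi\Big)-\Delta(b).$$
Inserting this in (3) with $z=x+b/\chi$ gives the required inequality. It remains to show that $\Theta$ is strictly decreasing.

Let $K^r(t,x)=E(|Y_1|\mid Y_t=x)$. The drift of $Y$ is odd, so $K^r$ is even in $x$. It is nondecreasing in $x\ge0$, since two copies of $Y$ can be coupled up to sign once their absolute values meet. The drift also points away from 0, so $|Y|$ dominates a reflected Brownian motion and $P(Y_1=0)=0$. By convexity of $\Phi$, it follows that $M(t,Y_t)\to r\,\mathrm{sgn}\,Y_1$ as $t\to1$.

By (P2), $\Phi^r_\gamma(t,x)$ is convex in $r$ with subgradient $K^r(t,x)$. Hence $\Phi^r_\gamma-\Phi^1_\gamma=\int_1^rK^{r'}dr'$ is nondecreasing in $x\ge0$. In other words, $M^r\ge M^1$ for $x\ge0$.

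Start $Y$ at $z>0$ and let $\tau$ be its first visit to 0. Optional stopping gives, for all $t<1$,
$$M^r(0,z)=E[M^r(t,Y_t);\tau>t]=rP(\tau>1).\tag{10}$$
Integrating the drift up to $\tau$, we get
$$E[Y_1;\tau>1]=z+\Lambda M^r(0,z).\tag{11}$$

Since $M^r\ge M^1$, the comparison theorem for diffusions shows that $P(\tau>1)$ is at least its value for $r=1$. By (10), $M^r(0,z)\ge rM^1(0,z)$, and so $\partial_x^2\Phi^r_\gamma(0,0)\ge r\chi$. For $r>1$ the maximum in $\Theta(r)$ is therefore attained at some $z>0$, where $M^r(0,z)=\chi z$. We fix this $z$.

For every $t$,
$$K^r(t,0)\le EK^r(t,Y_t)=K^r(0,z).$$
The inequality is strict for $t$ near 1, because $K^r(t,0)\to0$. By Girsanov's theorem, $\tau$ falls in any subinterval of $(0,1)$ with positive probability. The strong Markov property, (10) and (11) now give
$$K^r(0,z)<z+\Lambda M^r(0,z)+\Big(1-\frac{M^r(0,z)}r\Big)K^r(0,z).$$
Since $M^r(0,z)=\chi z$, this says that $K^r(0,z)<r(\Lambda+1/\chi)$.

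The maximum in the definition of $\Theta$ is a convex function of $r$, and $K^r(0,z)$ is a subgradient of it. So $\Theta$ is locally Lipschitz and $\Theta'<0$ almost everywhere. □

**4. The threshold and separation detection.**

**4.1. The threshold of the optimal split.** By rotation invariance we may write $x_i=(s_i+g_i,z_i)$, where $g_i$ is $N(0,I_p)$ and $z_i$ is $N(0,I_{d-p})$. The results of Section 2 apply to the matrix $Z$ with rows $z_i$. We have $\sqrt{B(X,S)/n}=\max_{\|a\|\le1}H(v,a)$, where $a\in\mathbb R^p$ and
$$H(v,a)=\frac1n\sum v_i\langle a,s_i+g_i\rangle+\frac{\sqrt{1-\|a\|^2}}n\|Z^Tv\|.$$

**Lemma 4.1.** *For an integrable field $\xi$ independent of $Z$,*
$$\max_S\frac1n\Big\{\sum v_i\xi_i+\|Z^Tv\|\Big\}\ge\min_\lambda G(\xi+\lambda)-o_P(1).$$
*In particular, $\sqrt{B_{\max}/n}\ge\mu-o_P(1)$.*

Proof. By Lemma 2.3, $G(\xi+\lambda)$ is the limit of the convex functions
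$$\lambda\mapsto\max_\sigma\frac1n\Big\{\sum\sigma_i(\xi_i+\lambda)+\|Z^T\sigma\|\Big\}.$$
It tends to infinity with $|\lambda|$, so it has a minimizer $\lambda_0$. Let $\nu$ attain $G(\xi+\lambda_0)$. The differentiable function $E\Psi^0_\nu(0,\xi+\lambda)+J_0(\nu)$ touches $G(\xi+\lambda)$ from above at $\lambda_0$. The convex function $G(\xi+\lambda)$ is therefore differentiable there, with derivative 0.

For a maximizing $\sigma$ at $\lambda_0$, the mean $n^{-1}\sum\sigma_i$ is a subgradient of the finite-$n$ function, so it tends to 0 in probability. The split defined by $\sigma$ thus satisfies $\max_i|v_i-\sigma_i|=o_P(1)$. As $\|Z\|_{op}=O_P(\sqrt n)$, the first claim follows. For the second, take $\xi=0$ and note that $\Psi^0_\nu(0,\cdot)$ is smallest at 0. □

**Lemma 4.2.** *There is a constant $b_0$ such that the optimal split has $|b|\le b_0$ with probability tending to one.*

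Proof. Consider the splits whose smaller cluster $I$ has at most $\epsilon n$ points. There are at most $e^{n\,\mathrm{Ent}(\epsilon)}$ of them, where $\mathrm{Ent}$ is the binary entropy. For each one, $\|\sum v_i\varepsilon_i\|^2/n$ has a $\chi^2_d$ distribution. Gaussian concentration and a union bound give, uniformly over these splits,
$$\frac1n\Big\|\sum v_i\varepsilon_i\Big\|\le\sqrt\alpha+\sqrt{2\,\mathrm{Ent}(\epsilon)}+o_P(1).\tag{12}$$
By the Cauchy–Schwarz inequality,
$$\frac1n\Big\|\sum v_is_i\Big\|\le\Big(\frac2n\sum_{i\in I}\|s_i\|^2\Big)^{1/2}+\|\bar s\|.$$
For any $N$, we have $n^{-1}\sum_I\|s_i\|^2\le\epsilon N+E[\|s\|^2;\|s\|^2>N]+o_P(1)$. By (7), $\mu>\sqrt\alpha$. For large $N$ and small $\epsilon$, all these splits therefore have $\sqrt{B/n}$ below a constant smaller than $\mu$, with probability tending to one. By Lemma 4.1, none of them is optimal. □

Fix a minimizer $\nu$ of $\mathcal P$, with its $\chi$ and $\Delta$, and put
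$$\Omega(q)=\frac\alpha2\int_0^q\Big(\frac1{D(t)}-\frac1{D(0)}\Big)dt.$$
By Theorem 3.2, $\Omega(q)>0$ for $q>0$, and $J_q(\nu)=J_0(\nu)-\Omega(q)-\chi\sqrt\alpha\,q/2$.

**Lemma 4.3.** *Let $E\varphi(s)=0$ and $E\varphi(s)^2<\infty$. Uniformly over $\|a\|\le1$ and over splits with $|b|\le b_0$,*
$$H(v,a)+\frac1n\sum v_i\varphi(s_i)\le\mu-\Delta(b)-\Omega(\|a\|^2)+\frac\chi2\Big\{E\big(\langle a,s\rangle+\varphi(s)\big)^2-\sqrt\alpha\|a\|^2\Big\}+o_P(1).$$

Proof. Fix $a$ and $b$, and put $q=\|a\|^2$. Since $\sum v_i=0$, the left-hand side is at most the maximum in (5) for
$$\xi=\lambda_b+\langle a,s\rangle+\varphi(s)+\langle a,g\rangle.$$
By (2), $(\partial_t+\frac12\partial_x^2)\Psi^b_\nu\le0$. As $\langle a,g\rangle$ is $N(0,q)$, this gives
$$E\Psi^b_\nu(q,x+\langle a,g\rangle)\le\Psi^b_\nu(0,x).$$
Lemma 2.3 and Theorem 3.3 now give the bound for fixed $(a,b)$.

The maximum in (5) is Lipschitz in $(a,\sqrt{1-\|a\|^2},b)$ with a constant that is $O_P(1)$, and the bound is continuous in $(a,b)$. A finite net gives the uniformity. □

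**Theorem 4.4.** *In the model (1), let $d/n\to\alpha\in(0,\infty)$ and let $\hat v$ be the vector of a globally optimal split.*

*(a) If $\kappa\le\sqrt\alpha$, and in particular under the null hypothesis, then in probability*
$$\sqrt{B_{\max}/n}\to\mu(\alpha),\qquad\frac{n_1}n\to\frac12,\qquad\frac1n\sum\hat v_i\varphi(s_i)\to0$$
*for every $\varphi$ with $E\varphi(s)^2<\infty$.*

*(b) If $\kappa>\sqrt\alpha$, there is $\delta>0$, depending on $\alpha$ and the distribution of $s$, such that with probability tending to one*
$$\sqrt{B_{\max}/n}\ge\mu(\alpha)+\delta,\qquad\Big\|\frac1n\sum\hat v_is_i\Big\|\ge\delta.$$

Proof. (a) Let $\hat a$ maximize $H(\hat v,\cdot)$, and let $\hat b$ be the imbalance of the optimal split. We have $E\langle a,s\rangle^2\le\sqrt\alpha\|a\|^2$. Lemmas 4.1–4.3 with $\varphi=0$ therefore give
$$\mu-o_P(1)\le\sqrt{B_{\max}/n}\le\mu-\Delta(\hat b)-\Omega(\|\hat a\|^2)+o_P(1).$$
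This proves the first limit. It also shows that $\hat b\to0$, which is the second limit, and that $\hat a\to0$.

For the third limit we may center $\varphi$, since $\sum\hat v_i=0$. Lemma 4.3 for $\epsilon\varphi$, evaluated at $(\hat v,\hat a)$, gives
$$\frac\epsilon n\sum\hat v_i\varphi(s_i)\le\frac\chi2\epsilon^2E\varphi(s)^2+o_P(1).$$
Divide by $|\epsilon|$ and let $\epsilon\to0$ through both signs.

(b) Let $a_0$ be a unit eigenvector for $\kappa$, and let $\xi=\langle a_0,s+g\rangle$. Its variance is $1+\kappa$. For $\rho>0$, Lemma 4.1 and the choice $a=\rho a_0/\sqrt{1+\rho^2}$ give
$$\sqrt{B_{\max}/n}\ge\frac{G_\rho}{\sqrt{1+\rho^2}}-o_P(1),\qquad G_\rho=\min_\lambda G(\rho\xi+\lambda).\tag{13}$$

Let $\lambda(\rho)$ and $\nu_\rho$ attain $G_\rho$. Then
$$\mu\le\mathcal P(\nu_\rho)\le G_\rho\le\mu+\rho E|\xi|.$$
By Lemma 2.1, along a sequence $\rho\to0$ the pairs $\nu_\rho$ converge to a minimizer of $\mathcal P$. By Theorem 3.2, its curvature at the origin is $\chi=\mu/(1+\sqrt\alpha)$. We may also assume that $\lambda(\rho)/\rho$ converges in $[-\infty,\infty]$.

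Fix $x_0>0$ and put $k_\rho=\{\Psi^0_{\nu_\rho}(0,x_0)-\Psi^0_{\nu_\rho}(0,0)\}/x_0^2$. By Lemma 2.1(i),
$$G_\rho-\mu\ge G_\rho-\mathcal P(\nu_\rho)\ge k_\rho\,E\min\left\{(\rho\xi+\lambda(\rho))^2,x_0^2\right\}.$$
By Fatou's lemma, the last expectation is at least $(1+\kappa-o(1))\rho^2$. By Lemma 2.1(ii), $k_\rho$ converges, and its limit tends to $\chi/2$ as $x_0\to0$. Along our sequence, therefore,
$$\frac{G_\rho}{\sqrt{1+\rho^2}}\ge\mu+\frac{\chi(1+\kappa)-\mu}2\rho^2-o(\rho^2)=\mu+\frac\chi2(\kappa-\sqrt\alpha)\rho^2-o(\rho^2).$$
So some fixed $\rho$ makes the constant in (13) equal to $\mu+2\delta$ with $\delta>0$. This proves the first claim.

By the triangle inequality and part (a) applied to the noise alone,
$$\sqrt{B_{\max}/n}\le\Big\|\frac1n\sum\hat v_is_i\Big\|+\mu+o_P(1).$$
This proves the second claim. □

**4.2. Separation detection.** Let $T(X)=\sum\|x_i-\bar x\|^2$. We use the standardized statistic of [18], computed at the global optimum:
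$$R(X)=\sqrt{B_{\max}(n-1)d/T(X)}.$$
It does not depend on the location or the scale of the data.

**Theorem 4.5.** *Let $d/n\to\alpha\in(0,\infty)$. Let the alternative be $\frac12N(\theta,I_d)+\frac12N(-\theta,I_d)$, with a fixed distance $c=2\|\theta\|>0$ between the means.*

*(a) If $c>2\alpha^{1/4}$, the test that rejects for large $R(X)$ has power tending to one at every fixed level, and at levels tending to zero slowly enough. The fraction of points classified correctly by the optimal split, up to relabeling, stays above a constant larger than $1/2$ with probability tending to one.*

*(b) If $c\le2\alpha^{1/4}$, this fraction tends to $1/2$ in probability. If $c<2\alpha^{1/4}$, every test whose level tends to zero has power tending to zero, on average over the direction of $\theta$.*

Proof. Here $s=\pm c/2$ and $\kappa=c^2/4$. Under both hypotheses, $T(X)/((n-1)d)\to1$ in probability. By Lemma 4.2, the optimal split has $r$ bounded and
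$$\frac1n\sum\hat v_is_i=\frac rn\sum\sigma_is_i+o_P(1).$$
All claims but the last now follow from Theorem 4.4.

The last claim is the known second moment bound [4]. Let $\theta,\theta'$ be independent and uniform on the sphere of radius $\sqrt\kappa$. The null second moment of the averaged likelihood ratio is
$$E\cosh^n\langle\theta,\theta'\rangle\le Ee^{n\langle\theta,\theta'\rangle^2/2}\le(1-n\kappa^2/d)^{-1/2},$$
because the even moments of $\sqrt d\,\langle\theta,\theta'\rangle/\kappa$ are at most those of $N(0,1)$. This is bounded for large $n$, and the Cauchy–Schwarz inequality completes the proof. □

**5. Concluding remarks.** The threshold depends on the signal only through $\kappa$. A normal signal, which gives a unimodal population, is detected at the same variance as a bimodal one. At first order, a rejection is thus evidence of excess variance in some direction, and not of a second mode.

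Theorem 4.4(a) also covers alternatives that other tests detect. Take two components with weights $w$ and $1-w$ and a fixed $\kappa\in(0,\sqrt\alpha]$. The true split has $\sqrt{B/n}\to\sqrt{\alpha+\kappa}$. By (12), a search restricted to small clusters detects it when $w$ is small enough, while the optimal split is unrelated to the components. So part (a) cannot be obtained from contiguity.

The identity $\chi D(0)=\sqrt\alpha$ is the analogue of the marginality condition of Toulouse [21] for the Sherrington–Kirkpatrick model. Javanmard et al. [13] use that condition to predict the threshold of maximum likelihood in synchronization. For that model, Lopatto [15] proves that the support of the Parisi measure accumulates at the origin, and Chen [6] treats zero temperature. Pei [20] deduces the ferromagnetic boundary at positive temperature, and our small-field expansion in Theorem 4.4(b) parallels his. Jagannath and Sen [12] study cuts of random graphs with a prescribed imbalance. We know of no earlier comparison between different imbalances like Theorem 3.3.

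Our results concern the first-order behavior of the global optimum in proportional dimension. We do not determine the fluctuations of $B_{\max}$, which govern the power of the exact-level test when $\kappa\le\sqrt\alpha$. Nor do we treat the local optima returned by the k-means algorithm.

REFERENCES

[1] Ali A., J. Boursier, H.-B. Chen, F.-H. Ho, V. Issa, J.-C. Mourrat. Free energy of the Hopfield model. arXiv:2611.03306, 2026.

[2] Auffinger A., W.-K. Chen. Parisi formula for the ground state energy in the mixed p-spin model. *The Annals of Probability,* **45** (2017), 4617–4631.

[3] Baik J., G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *The Annals of Probability,* **33** (2005), 1643–1697.

[4] Banks J., C. Moore, N. Verzelen, R. Vershynin, J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. arXiv:1607.05222, 2016.

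[5] Chakravarti P., S. Balakrishnan, L. Wasserman. Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566, 2019.

[6] Chen H.-B. FRSB in the SK spin glass: convergence to full-interval support at zero temperature. arXiv:2607.18032, 2026.

[7] Chen H.-B., J.-C. Mourrat. On Hamilton–Jacobi equations and perceptron models. arXiv:2611.20870, 2026.

[8] Chen W.-K., M. Handschy, G. Lerman. On the energy landscape of the mixed even p-spin model. *Probability Theory and Related Fields,* **171** (2018), 53–95.

[9] Day N. E. Estimating the components of a mixture of normal distributions. *Biometrika,* **56** (1969), 463–474.

[10] Even B., C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. arXiv:2402.18378, 2024.

[11] Hartigan J. A. Asymptotic distributions for clustering criteria. *The Annals of Statistics,* **6** (1978), 117–131.

[12] Jagannath A., S. Sen. On the unbalanced cut problem and the generalized Sherrington–Kirkpatrick model. arXiv:1707.09042, 2017.

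[13] Javanmard A., A. Montanari, F. Ricci-Tersenghi. Phase transitions in semidefinite relaxations. arXiv:1511.08769, 2015.

[14] Liu Y., D. N. Hayes, A. Nobel, J. S. Marron. Statistical significance of clustering for high-dimension, low-sample size data. *Journal of the American Statistical Association,* **103** (2008), 1281–1293.

[15] Lopatto P. Full replica symmetry breaking in the Sherrington–Kirkpatrick model. arXiv:2607.11756, 2026.

[16] Montanari A., K. Zhou. Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970, 2024.

[17] OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.

[18] Palejev D. A bimodality test in high dimensions. *Serdica Journal of Computing,* **6** (2012), 437–450.

[19] Parisi formula for Ising and spherical perceptrons. Preprint, 2026. Cited through [7, Section 1.2].

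[20] Pei Y. R. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479, 2026.

[21] Toulouse G. On the mean field theory of mixed spin glass-ferromagnetic phases. *Journal de Physique Lettres,* **41** (1980), 447–449.
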